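# Fixed-Time Cooperative Output Regulation of MASs over Directed Graphs under Undetected Falsification and DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies cooperative output regulation of heterogeneous linear multi-agent systems when an attacker can block links and can also, without being detected, replace their messages by arbitrary signals. Only attack durations are limited, through a compact convex budget. For controllable agents with state feedback and solvable regulator equations, exact fixed-time regulation is achievable under a cut condition: on no cut may the budget allow the blocked fraction of time plus twice the falsified fraction to reach one on every link. The controller uses a common clock and is designed from the graph and the budget. When a nondecaying reference reaches the agents only through the network, the condition is necessary even for asymptotic regulation, and the infimal settling time is determined for link-by-link budgets. A smooth time-invariant observer with one extra state attains the same threshold at any exponential rate, for link-by-link budgets or acyclic graphs. In the network-only setting, however, no continuous finite-dimensional controller achieves fixed-time exactness with uniformly bounded states and robustly to vanishing perturbations.

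## I. Introduction

Cooperative output regulation (COR) asks the members of a multi-agent system (MAS) to track or reject a signal that only some of them receive. Its standard solution combines a distributed observer with local feedback [2]. Since the observer depends on communication, much attention has gone to denial-of-service (DoS) attacks, usually modeled by bounds on their duration and frequency [3], [4].

Many applications also impose a deadline, which motivates fixed-time [5] and prescribed-time [6] designs. Cao, Liu, Zhang and Feng [1] recently treated fixed-time COR over general directed graphs under DoS attacks that block all links together and are limited only in duration. They named prescribed settling times and more general attack modes as the next questions. A finite-time observer for asynchronous DoS attacks appears in [7].

These designs rely on a property of the DoS model: whatever arrives is true. An attacker who can seize a channel may also transmit on it, and the receiver then does not know that it is under attack. Results on false data in MASs often give only bounded errors [8], [9]. Exact results typically limit the number of corrupted sensors or agents, whether these are fixed [10]–[12] or mobile [13].

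This paper asks whether a duration bound alone permits exact regulation when messages can be falsified. The injected signals may have any size and frequency, and may occupy all links at once. The contributions are as follows.

(i) A cut condition is shown to be sufficient for fixed-time COR under every compact convex duration budget, using a common clock and an off-line design. If the agents learn of a nondecaying reference only through the network, it is also necessary (Theorems 1 and 2). In that case the infimal settling time is found exactly when each link has its own budget (Theorem 3).

(ii) A smooth, time-invariant distributed observer with one extra scalar state is constructed. It removes the effect of falsification at any prescribed exponential rate without detecting attacks. It attains the threshold in (i) for link-by-link budgets on every graph, and for every budget on acyclic graphs (Theorem 4).

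(iii) If the exosystem acts only through the network, continuous finite-dimensional controllers, the class used in [1], cannot be both uniformly bounded and robustly exact at a fixed time. Falsification of arbitrarily small size and total duration is enough to prevent it (Theorem 5).

Several ingredients have earlier sources. That an error costs two erasures is classical in coding theory, and the same factor of two occurs in secure estimation [10]. Cut conditions and indistinguishable executions are standard in Byzantine communication [14]–[16], and the decoder below uses a quorum intersection argument [17]. The smooth observer builds on the hyperbolic geometry of Cauchy estimation and conformal barycenters [18], [19]. It is related to score-driven filters [20] and to observers with adaptive saturation [21]. To our knowledge, none of these works gives the results (i)–(iii).

## II. Preliminaries and Problem Statement

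### A. Algebraic Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops on $\mathcal V=\{0,1,\dots,N\}$. Node $0$ is the exosystem and has no incoming links. Put $\mathcal V_a=\{1,\dots,N\}$. A link $l=(j,i)$ carries messages from $j$ to $i$. For nonempty $\mathcal U\subseteq\mathcal V_a$, the *cut* $\partial\mathcal U$ is the set of links entering $\mathcal U$ from outside.

*Weights* are numbers $a_{ij}\ge0$ that vanish unless $(j,i)\in\mathcal E$ and satisfy $\sum_{j=0}^Na_{ij}=1$ for $i\in\mathcal V_a$. They are *acyclic* if the links of positive weight contain no directed cycle. Write $\mathcal A=[a_{ij}]_{i,j\in\mathcal V_a}$ and $\mathcal H=I_N-\mathcal A$.

### B. Falsification and DoS Attacks

An attack assigns to each link measurable functions $b_l,f_l:[0,\infty)\to\{0,1\}$ with $b_l+f_l\le1$.

- If $b_l(t)=1$, the link is *blocked*. The receiver obtains nothing and knows this.
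- If $f_l(t)=1$, the link is *falsified*. The receiver obtains a message chosen by the attacker and is not told so.
- Otherwise the link is *clean* and delivers the transmitted message.

Falsified messages are arbitrary measurable signals, and they may depend on everything in the system. The zero-topology attacks of [1] are the case where $f_l\equiv0$ and all $b_l$ are equal.

### C. Notations and Definitions

The Euclidean norm is $\|\cdot\|$, and $\lambda_M$ denotes the largest eigenvalue of a symmetric matrix. For a probability measure $P$ on $[-\infty,\infty]$ and $\theta\in(0,1)$, define the quantile $Q_P(\theta)=\inf\{c:P([-\infty,c])\ge\theta\}$. For real $c$,

$$P([-\infty,c))<\theta\ \Rightarrow\ Q_P(\theta)\ge c,\qquad P((c,\infty])<1-\theta\ \Rightarrow\ Q_P(\theta)\le c.\tag{1}$$

**Definition 1.** A *distributed controller* is a collection of causal rules by which agent $i$ computes its input and outgoing messages from the time, the history of its own state, and the signals it has received. It must be well posed: each controlled agent responds uniquely to its external signals, and every finite network of copies of the nodes, with piecewise constant wiring, has a solution on $[0,\infty)$.

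No limit is placed on memory or message size.

### D. Problem Statement

The agents and the exosystem are those of [1]:

$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad e_i=C_ix_i+F_iv,\qquad \dot v=Sv.\tag{2}$$

Here $v\in\mathbb R^q$, the matrix $S$ is arbitrary and known, and each $(A_i,B_i)$ is controllable. Node $0$ transmits $v(t)$.

**Resilient Fixed-Time COR Problem.** Find a distributed controller and constants $T,c>0$ such that, for all initial states and all admissible attacks:

- $e_i(t)=0$ for all $t\ge T$ and $i\in\mathcal V_a$;
- if $v\equiv0$, then $\|x_i(t)\|\le c\|x_i(0)\|$ for all $t$, and $x_i(t)=0$ for $t\ge T$.

An attack is *admissible* if it satisfies the first of the following assumptions. Fix $\nu>0$ and a nonempty compact convex *budget* $\mathcal B\subseteq[0,1]^{\mathcal E}\times[0,1]^{\mathcal E}$.

**Assumption 1.** For every $t\ge0$ there is $(\beta,\rho)\in\mathcal B$ such that

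$$\int_0^tb_l(s)\,ds\le\nu+\beta_lt,\qquad\int_0^tf_l(s)\,ds\le\nu+\rho_lt,\qquad l\in\mathcal E.$$

**Assumption 2.** Every agent is reachable from node $0$ in $\mathcal G$.

**Assumption 3.** For each $i$, the regulator equations $A_i\Pi_i+B_i\Gamma_i+E_i=\Pi_iS$ and $C_i\Pi_i+F_i=0$ have a solution $(\Pi_i,\Gamma_i)$.

The next assumption is used only for the negative results.

**Assumption 4.** For each $i$, $E_i=0$ and $F_ie^{St}\not\to0$ as $t\to\infty$.

Define the link margins and the network margin by

$$\kappa_l(\beta,\rho)=1-\beta_l-2\rho_l,\qquad \kappa=\min_{\emptyset\ne\mathcal U\subseteq\mathcal V_a}\ \min_{(\beta,\rho)\in\mathcal B}\ \max_{l\in\partial\mathcal U}\kappa_l(\beta,\rho).\tag{3}$$

**Remark 1.** As in [1], durations are counted from the initial time only, and there is no frequency bound. If $\mathcal B$ is a single point, each link has its own allowance, and the budget is called *link-by-link*. Larger sets let the attacker move resources between links. Assumption 4 excludes agents that could infer $v$ from their own state or that need not know it.

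**Lemma 1.** Suppose every agent is reachable from node $0$ along links of positive weight. Let $\lambda$ be one minus the spectral radius of $\mathcal A$. Then $\lambda\in(0,1]$, with $\lambda=1$ for acyclic weights. For each $\lambda'\in(0,\lambda)$ there is a positive vector $p$ with $p^T\mathcal H\ge\lambda'p^T$ entrywise.

*Proof.* All row sums of $\mathcal A^N$ are below one, and $\mathcal A$ is nilpotent for acyclic weights. The vector $p^T=\sum_{n\ge0}(1-\lambda')^{-n-1}\mathbf 1^T\mathcal A^n$ is positive and satisfies $p^T(\mathcal H-\lambda'I_N)=\mathbf 1^T$. ∎

## III. Main Results

### A. Distributed Resilient Fixed-Time Observer

Suppose $\kappa>0$. Choose an integer $M>4/\kappa$, and set

$$\Theta=\{1/M,\dots,(M-1)/M\},\qquad t_k=\nu\big((1+4/\kappa)^k-1\big).\tag{4}$$

Round $k$ is the interval $[t_{k-1},t_k)$, for $k=1,\dots,N$. The observer treats the components of $v(0)$ separately, so we describe it for one component $\bar v$.

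Each node keeps a *record*, which is a finite family of labeled entries $\xi_\alpha\in[-\infty,\infty]$. Node $0$ has the single entry $\xi_\emptyset=\bar v$. A receiver reads this entry by multiplying the received signal by $e^{-St}$. The agents start with empty records, and throughout round $k$ each transmits the record it held at $t_{k-1}$.

Consider a link $l=(j,i)$ and a label $\alpha$ transmitted by $j$ in round $k$. Let $P$ be the distribution, over the time in that round, of the values that $i$ reads for $\xi_\alpha$. Blocked time is counted half at $-\infty$ and half at $+\infty$. At $t_k$, agent $i$ appends the entries

$$\xi_{\alpha,(l,k,\theta)}=Q_P(\theta),\qquad\theta\in\Theta.\tag{5}$$

Each label of agent $i$ is thus a list of at most $N$ triples $(l,k,\theta)$ whose links form a walk from $0$ to $i$.

For an admissible attack $\mathsf A$, put

$$c_l^k(\mathsf A)=\frac1{t_k-t_{k-1}}\int_{t_{k-1}}^{t_k}\Big(f_l+\frac{b_l}2\Big)ds.$$

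Let $\mathcal L_i(\mathsf A)$ be the set of labels in the final record of agent $i$ all of whose triples satisfy $\theta>c_l^k(\mathsf A)$. The estimate of $\bar v$ is

$$\max_{\mathsf A\text{ admissible}}\ \min_{\alpha\in\mathcal L_i(\mathsf A)}\xi_\alpha.\tag{6}$$

Only finitely many sets $\mathcal L_i(\mathsf A)$ occur, and this family is determined by $\mathcal G$, $\mathcal B$, $\nu$ and $M$. Hence (6) is a fixed max–min formula that needs no knowledge of the actual attack.

Collect the component estimates in $\hat v_i\in\mathbb R^q$, replacing any infinite value by zero. Set $t_o=t_N$. Let $\eta_i(t)=0$ for $t<t_o$, and $\eta_i(t)=e^{St}\hat v_i$ for $t\ge t_o$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\kappa>0$. Then $\eta_i(t)=v(t)$ for all $t\ge t_o$ and $i\in\mathcal V_a$. If each finite value read from a clean link carries an additive error of at most $\varepsilon$, every component of $\hat v_i-v(0)$ has magnitude at most $N\varepsilon$.

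*Proof.* See Appendix B. ∎

**Remark 2.** An intermediate agent may be unable to decide anything, because most of what it has heard may be false. Its quantiles pass on the evidence without forcing a decision. The records grow rapidly with $N$. For link-by-link budgets, one median per component and agent is enough, as the proof of Theorem 3 shows.

### B. Distributed Resilient Fixed-Time Controller

Fix $h>0$. Let $s_k=t_o+kh$, $W_i=\int_0^he^{A_is}B_iB_i^Te^{A_i^Ts}ds$, and $\tilde x_i=x_i-\Pi_i\eta_i$. Take $u_i=0$ before $t_o$. Afterwards use the standard deadbeat law

$$u_i(t)=\Gamma_i\eta_i(t)-B_i^Te^{A_i^T(s_{k+1}-t)}W_i^{-1}e^{A_ih}\tilde x_i(s_k),\qquad t\in[s_k,s_{k+1}).\tag{7}$$

**Theorem 2.** Consider the MAS (2) under Assumptions 1–3.

(i) If $\kappa>0$, the controller (5)–(7) solves the resilient fixed-time COR problem with $T=t_o+h$.

(ii) If $\kappa\le0$ and Assumption 4 holds, no distributed controller ensures even $e_i(t)\to0$ for all agents, initial states and admissible attacks.

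*Proof.* (i) For $t\ge t_o$, Theorem 1 and Assumption 3 give

$$\dot{\tilde x}_i=A_i\tilde x_i+B_i(u_i-\Gamma_i\eta_i),\qquad e_i=C_i\tilde x_i.$$

By (7), $\tilde x_i(s_1)=(I-W_iW_i^{-1})e^{A_ih}\tilde x_i(s_0)=0$, and $\tilde x_i$ stays at zero. If $v\equiv0$, then $\eta_i\equiv0$. In that case $x_i(t)$ is a linear function of $x_i(0)$ that is independent of the attack, continuous in $t$, and zero for $t\ge T$. This gives the constant $c$.

(ii) Choose $\mathcal U$ and $(\beta,\rho)\in\mathcal B$ with $\kappa_l(\beta,\rho)\le0$ on all of $\partial\mathcal U$. Take $i\in\mathcal U$ and a vector $w$ with $F_ie^{St}w\not\to0$. Apply Lemma 2 in Appendix A with $\tau_j=\infty$ for $j\in\mathcal U$, with $\tau_j=0$ otherwise, and with exosystem initial states differing by $w$. The two runs have the same $x_i$, so their outputs $e_i$ differ by $F_ie^{St}w$. They cannot both tend to zero. ∎

**Remark 3.** Three cases of the condition $\kappa>0$ are worth recording.

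- For a link-by-link budget, the links with $\beta_l+2\rho_l<1$ must contain a spanning tree rooted at $0$.
- Suppose the attack intervals of [1], which occupy a fraction $1/p_d$ of the time, are used for falsification. The condition becomes $p_d>2$.
- Suppose $\beta=0$ and $\sum_l\rho_l\le m$, so that $m$ links are falsified on average. Every cut must then have more than $2m$ links.

Now let the budget be link-by-link with $\kappa>0$. For a path from $0$ to $i$ whose links have $\kappa_l>0$, start from $t=0$ and apply the maps $t\mapsto(t+3\nu)/\kappa_l$ in order. Let $T_i^*$ be the least value over all such paths. Each map is increasing and exceeds its argument. Hence the minimum is attained on a simple path, and

$$T_0^*=0,\qquad T_i^*=\min_{l=(j,i):\ \kappa_l>0}\frac{T_j^*+3\nu}{\kappa_l}.\tag{8}$$

**Theorem 3.** Let Assumptions 1–3 hold with a link-by-link budget and $\kappa>0$, and put $T^*=\max_iT_i^*$. The problem is solvable with any prescribed $T>T^*$. Under Assumption 4 it is not solvable with any $T<T^*$.

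*Proof.* For $\nu'>0$ put $\tau_i=T_i^*\nu'/\nu$. These numbers satisfy (8) with $\nu'$ in place of $\nu$.

If $T>T^*$, choose $\nu'>\nu$ with $\max_i\tau_i<T$. Agent $i$ selects a minimizing link $l=(j,i)$ in (8), so that $\tau_j<\tau_i$. Let $y$ be the signal received on this link. The agent takes $\hat v_i$ to be the componentwise median of $e^{-St}y(t)$ over the unblocked part of $[\tau_j,\tau_i)$. It transmits $\eta_i=e^{St}\hat v_i$ from $\tau_i$ on.

On $[\tau_j,\tau_i)$, the clean time minus the falsified time equals

$$\int_{\tau_j}^{\tau_i}(1-b_l-2f_l)\,ds\ \ge\ \kappa_l\tau_i-\tau_j-3\nu=3(\nu'-\nu)>0.$$

By induction in the order of the $\tau_i$, every median equals $v(0)$. Now use (7) with $t_o=\max_i\tau_i$ and $h=T-t_o$.

If $T<T^*$, choose $\nu'<\nu$ and $i$ with $T<\tau_i$. Since $F_i\ne0$, there is $w$ with $F_ie^{ST}w\ne0$. By (8), Lemma 2 applies. It gives two runs with the same $x_i(T)$ and with exosystem initial states differing by $w$. In one of them $e_i(T)\neq0$. ∎

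**Remark 4.** On a chain whose links all have margin $\kappa<1$, one has $T^*=3\nu\sum_{k=1}^N\kappa^{-k}$. Under Assumption 1, exponential dependence on $N$, as in (4), therefore cannot be avoided in general.

### C. A Smooth Distributed Resilient Observer

The next observer needs no clock, no stored signals and no switching logic. Agent $i$ keeps and transmits $(\eta_i,\sigma_i)\in\mathbb R^q\times(0,\infty)$. Let $(y_{ij},s_{ij})$ be the pair it receives on link $(j,i)$, with $s_{i0}=0$, and let $\vartheta_{ij}=1-b_{(j,i)}$. Define

$$\begin{aligned}\dot\eta_i&=S\eta_i+\mu_i\sum_{j=0}^Na_{ij}\vartheta_{ij}\,g_{ij}\,(y_{ij}-\eta_i),\\ \dot\sigma_i&=\mu_i\sum_{j=0}^Na_{ij}\vartheta_{ij}\,(1-g_{ij})\,\sigma_i,\qquad g_{ij}=\frac{2\sigma_i^2}{\|y_{ij}-\eta_i\|^2+s_{ij}^2+\sigma_i^2},\end{aligned}\tag{9}$$

where $\mu_i>0$ and $\sigma_i(0)>0$. Put $\omega=\max\{0,\lambda_M(S+S^T)\}$ and

$$V_i=\frac{\|\eta_i-v\|^2+\sigma_i^2}{\sigma_i}\ \ge\ 2\|\eta_i-v\|,\qquad V_0=0.\tag{10}$$

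Lemma 3 in Appendix A shows that solutions are global and that, whatever the attacker injects,

$$\dot V_i\le\omega V_i+\mu_i\sum_{j:\,(j,i)\text{ clean}}a_{ij}(V_j-V_i)+\mu_i\sum_{j:\,(j,i)\text{ falsified}}a_{ij}V_i.\tag{11}$$

This is a linear consensus inequality in which the injected signals do not appear.

**Theorem 4.** Let Assumptions 1–3 hold and let $\gamma>0$. Suppose one of the following holds.

(i) The weights are as in Lemma 1, and all links share the same functions $b,f$. The budget is link-by-link with common values $\beta,\rho$. The gains $\mu_i=\mu$ satisfy $\mu\big(\lambda(1-\beta-\rho)-\rho\big)>\omega+\gamma$.

(ii) The weights are acyclic, and $\bar\kappa_i=\min_{(\beta,\rho)\in\mathcal B}\sum_ja_{ij}\kappa_{(j,i)}(\beta,\rho)>0$ for every $i$. The numbers $\gamma_i=\bar\kappa_i\mu_i-\omega$ satisfy $\gamma_i\ge\gamma$, and $\gamma_j>\mu_i$ whenever $a_{ij}>0$ and $j\ne0$.

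Then there is $C$, independent of the attack and the initial states, such that

$$\|\eta_i(t)-v(t)\|\le Ce^{-\gamma t}\max_jV_j(0).\tag{12}$$

The law $u_i=K_i(x_i-\Pi_i\eta_i)+\Gamma_i\eta_i$, with $A_i+B_iK_i+\gamma I$ Hurwitz, gives $e_i(t)=O(e^{-\gamma t})$.

Moreover, weights and gains as in (ii) exist for every $\gamma$ whenever $\kappa>0$ and either the budget is link-by-link or $\mathcal G$ is acyclic.

*Proof.* In case (i), choose $\lambda'\in(0,\lambda)$ for which the gain inequality still holds. Take $p$ from Lemma 1 and put $U=\sum_ip_iV_i$. By (11),

$$\dot U\le\big(\omega-\mu\lambda'(1-b-f)+\mu f\big)U.$$

Integrating and using Assumption 1 gives $U(t)\le e^{3\mu\nu-\gamma t}U(0)$, which implies (12).

In case (ii), put $\phi_i=\omega-\mu_i\sum_ja_{ij}(1-b_{(j,i)}-2f_{(j,i)})$. By (11) and Assumption 1,

$$\dot V_i\le\phi_iV_i+\mu_i\sum_ja_{ij}V_j,\qquad\phi_i\ge-\mu_i,\qquad\int_0^t\phi_i\,ds\le3\mu_i\nu-\gamma_it.$$

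Variation of constants yields

$$V_i(t)\le e^{3\mu_i\nu-\gamma_it}\Big(V_i(0)+\mu_i\int_0^te^{\mu_is}\sum_ja_{ij}V_j(s)\,ds\Big).$$

Proceed in topological order. If $V_j(t)\le C_je^{-\gamma_jt}\max_kV_k(0)$ for every agent $j$ with $a_{ij}>0$, the integral is bounded by a constant times $\max_kV_k(0)$, because $\gamma_j>\mu_i$. The same type of estimate then holds for $i$, and (12) follows.

In both cases, $\bar x_i=x_i-\Pi_iv$ satisfies

$$\dot{\bar x}_i=(A_i+B_iK_i)\bar x_i+B_i(\Gamma_i-K_i\Pi_i)(\eta_i-v),\qquad e_i=C_i\bar x_i.$$

This gives the rate for $e_i$.

Finally, let $\kappa>0$. For a link-by-link budget, the links of positive margin meet every cut. They therefore contain a spanning tree rooted at $0$, and we give its links weight one. For acyclic $\mathcal G$, apply the minimax theorem to the cut $\partial\{i\}$ in (3). It provides weights with $\bar\kappa_i\ge\kappa$. In either case, choose the gains in reverse topological order. ∎

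**Remark 5.** In the hyperbolic half-space $\mathbb R^q\times(0,\infty)$, $\ln V_i$ is the Busemann function of the boundary point $v$. A true message from the exosystem decreases it at unit rate per unit gain, and no message can increase it faster. This symmetry produces the threshold one half. Case (i) needs no spanning tree to be selected, at the cost of a threshold that depends on $\lambda$.

### D. Limits of Continuous Finite-Dimensional Controllers

It is natural to try adding fractional powers to (9) to recover fixed-time convergence. The next theorem limits all such designs.

Suppose all links leaving node $0$ deliver a common signal $y$ and all other links are clean. Under Assumption 4, a continuous finite-dimensional distributed controller gives a closed loop $\dot z=G(t,z,y)$. Here $z\in\mathbb R^n$ collects all plant and controller states, and $G$ is continuous. We also consider the perturbed loop

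$$\dot z=G(t,z+d(t),y(t)).\tag{13}$$

**Theorem 5.** Let Assumption 4 hold. Fix an agent $i$, an initial state $z(0)$, a vector $v^*$, and numbers $T,\varepsilon>0$ and $R>\|z(0)\|$. There is $c>0$ such that, for every $\delta>0$, one can find

- $v(0)$ with $\|v(0)-v^*\|\le\varepsilon$,
- a signal $y$ with $\|y-v\|\le\varepsilon$ that equals $v$ outside finitely many intervals of total length at most $\varepsilon$, and
- a continuous $d$ with $\|d\|\le\delta$,

for which a solution of (13) either reaches $\|z\|=R$ by time $T$ or has $\|e_i(T)\|\ge c$. If $G$ is locally Lipschitz in $z$, uniformly for $(t,y)$ in compact sets, one can take $d=0$.

*Proof.* See Appendix C. ∎

**Remark 6.** For $\varepsilon\le\nu$ these attacks are admissible under every budget. The constant $c$ does not shrink with $\delta$. The observer of Theorem 1 lies outside this class because it computes quantiles of stored signals. The proof uses attacks of high frequency, which Assumption 1 allows.

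## IV. An Illustrative Example

The figures below are computed from the theorems, not from simulations. Consider three agents satisfying Assumptions 3 and 4, with the exosystem $S=\begin{bmatrix}0&-0.2\\0.2&0\end{bmatrix}$ used in [1]. Then $\omega=0$.

First take the links $(0,1),(1,2),(2,3),(3,1)$. Use the attack parameters of [1] for falsification: $\nu=0.2$, $\rho_l=1/4.9$ and $\beta_l=0$. Then $\kappa=29/49$. Against independent attacks on the links, Theorem 3 gives the infimal settling time

$$T^*=0.6(\kappa^{-1}+\kappa^{-2}+\kappa^{-3})\approx5.62\text{ s}.$$

Against simultaneous attacks, run (9) with $a_{10}=2/3$, $a_{13}=1/3$ and $a_{21}=a_{32}=1$. Then $\lambda=1-3^{-1/3}$, and Theorem 4(i) gives the rate $0.039\mu$ for every $\mu>0$.

Next let node $0$ reach all three agents directly, and link every pair of agents in both directions. Let $\beta=0$. Allow the falsified fractions of the three exosystem links to sum to $1.4$, and allow a fraction $0.45$ on each other link. Any one exosystem link can now be falsified permanently, so no agent can trust its own. The cut $\partial\mathcal V_a$ has margin $1-2(1.4/3)=1/15$, and every other cut has margin at least $0.1$. Thus $\kappa=1/15$, and Theorem 2 gives exact regulation in a fixed time.

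## V. Conclusions

Duration bounds alone permit exact cooperative output regulation under undetected falsification of unlimited size. Under Assumptions 1–4, the fixed-time problem is solvable precisely when the cut margin is positive. For link-by-link budgets or acyclic graphs, one extra smooth state gives exponential regulation up to the same threshold. Fixed-time exactness that is uniformly bounded and robust lies outside the continuous finite-dimensional class.

Two questions remain open. One is whether a smooth time-invariant observer attains the cut condition for every budget on graphs with cycles. The other is whether the records of Theorem 1 can be made polynomial in size.

## Appendix A. Several Technical Lemmas

**Lemma 2.** Let $E_i=0$ for all $i$, and fix a distributed controller and the initial states of the agents. Let $(\beta,\rho)\in\mathcal B$, $0<\nu'<\nu$, $\tau_0=0$ and $\tau_i\in[0,\infty]$. Suppose each link $l=(j,i)$ with $\tau_j<\tau_i$ satisfies

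$$\kappa_l(\beta,\rho)\le0\quad\text{or}\quad\kappa_l(\beta,\rho)\,\tau_i\le\tau_j+3\nu'.$$

Then for any two values of $v(0)$ there are two runs, under admissible attacks, in which each $x_i$ is the same on $[0,\tau_i)$.

*Proof.* For each link with $\tau_j<\tau_i$, we first find $\hat\beta,\hat\rho\ge0$ with $\hat\beta+2\hat\rho=1$ and

$$\hat\beta(t-\tau_j)\le\nu'+\beta_lt,\qquad\hat\rho(t-\tau_j)\le\nu'+\rho_lt,\qquad t\in[\tau_j,\tau_i).\tag{14}$$

If $\kappa_l\le0$, take $\hat\beta=\beta_l$ and $\hat\rho=(1-\beta_l)/2\le\rho_l$. Otherwise $\tau_i$ is finite, and the values

$$\hat\beta=\frac{\nu'+\beta_l\tau_i}{\tau_i-\tau_j},\qquad\hat\rho=\frac{\nu'+\rho_l\tau_i}{\tau_i-\tau_j}$$

satisfy (14) at both endpoints, hence throughout. By hypothesis they have $\hat\beta+2\hat\rho\ge1$, so we scale them down to obtain equality.

Take two copies of the system, one for each value of $v(0)$. Wire each link $(j,i)$ as follows.

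- Before $\min\{\tau_i,\tau_j\}$, both copies of $i$ hear the first copy of $j$.
- On $[\tau_j,\tau_i)$, repeat a cycle of length $\nu-\nu'$. Both copies of $i$ hear nothing for a fraction $\hat\beta$ of the cycle. They hear the first copy of $j$ for a fraction $\hat\rho$, and the second copy for a fraction $\hat\rho$.
- From $\tau_i$ on, each copy of $i$ hears its own copy of $j$.

This network has a solution by Definition 1. The two copies of agent $i$ receive identical signals before $\tau_i$. Since $E_i=0$, their states and outgoing messages also agree before $\tau_i$. In particular, the first rule delivers to each copy of $i$ exactly what its own copy of $j$ sent.

Each copy of the system is therefore a run on $\mathcal G$ that is attacked only under the second rule. By (14), the blocked and falsified times up to $t$ exceed $\nu'+\beta_lt$ and $\nu'+\rho_lt$ by at most one cycle. Assumption 1 thus holds in both runs. ∎

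**Lemma 3.** For arbitrary measurable falsified messages, the solution of (9) is global, has $\sigma_i>0$, and satisfies (11) almost everywhere.

*Proof.* The right-hand side of (9) is locally Lipschitz in the state, uniformly in the falsified values. One has $|1-g_{ij}|\le1$ and $g_{ij}\|y_{ij}-\eta_i\|\le\sigma_i$. Hence $|\dot\sigma_i|\le\mu_i\sigma_i$ and $\|\dot\eta_i-S\eta_i\|\le\mu_i\sigma_i$, which gives the first two claims.

Fix an unblocked link $(j,i)$ and drop the indices. Write

$$\zeta=v-\eta,\qquad r=y-\eta,\qquad D=\|r\|^2+s^2+\sigma^2,$$

so that $g=2\sigma^2/D$. The matrix $S$ contributes $2\zeta^TS\zeta/\sigma\le\omega V$ to $\dot V$. The link contributes $\mu_ia_{ij}$ times

$$-\frac{2g\,\zeta^Tr}{\sigma}+(2\sigma-V)(1-g)=-V+\Delta,\qquad\Delta=\frac{2\sigma\big(\|y-v\|^2+s^2\big)}{D}.$$

To check this identity, multiply $\|y-v\|^2+s^2=D+\sigma V-2\sigma^2-2\zeta^Tr$ by $g/\sigma$.

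On a clean link from node $0$, $\Delta=0=V_0$. On a clean link from agent $j$, one has $\|y-v\|^2+s^2=\sigma_jV_j$ and $D\ge2\sigma\sigma_j$. Therefore $\Delta\le V_j$.

For an arbitrary message, the Cauchy–Schwarz inequality gives

$$\sigma^2\|y-v\|^2\le\big(\sigma\|r\|+\|\zeta\|\sigma\big)^2\le(\sigma^2+\|\zeta\|^2)(\|r\|^2+\sigma^2).$$

Adding $\sigma^2s^2\le(\sigma^2+\|\zeta\|^2)s^2$ yields $\sigma^2(\|y-v\|^2+s^2)\le\sigma VD$, that is, $\Delta\le2V$. Summing over the links proves (11). ∎

## Appendix B. Proof of Theorem 1

Let $\mathcal L_i'(\mathsf A)$ be the set of labels in the final record of agent $i$ all of whose triples satisfy $1-\theta>c_l^k(\mathsf A)$.

*Step 1: one-sided bounds.* Let $\mathsf A^*$ be the actual attack, and let $\alpha$ be a label with $n$ triples. We claim that

$$\alpha\in\mathcal L_i(\mathsf A^*)\Rightarrow\xi_\alpha\ge\bar v-n\varepsilon,\qquad\alpha\in\mathcal L_i'(\mathsf A^*)\Rightarrow\xi_\alpha\le\bar v+n\varepsilon.\tag{15}$$

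Both bounds hold for the empty label of node $0$. Suppose an entry sent on link $l$ in round $k$ is at least $\bar v-(n-1)\varepsilon$. Then every clean reading is at least $\bar v-n\varepsilon$. The mass of $P$ below this value comes only from falsified time and half of the blocked time, so it is at most $c_l^k(\mathsf A^*)$. By (1), each quantile with $\theta>c_l^k(\mathsf A^*)$ is at least $\bar v-n\varepsilon$. The upper bound is symmetric, and (15) follows by induction on $n$.

*Step 2: the budget in one round.* By (4), $t_k-t_{k-1}=4(\nu+t_{k-1})/\kappa$. Let $(\beta,\rho)$ be given by Assumption 1 at time $t_k$ for an attack $\mathsf A$. Since $\rho_l\le1$,

$$\frac1{t_k-t_{k-1}}\int_{t_{k-1}}^{t_k}f_l\,ds\le\rho_l+\frac{\nu+t_{k-1}}{t_k-t_{k-1}}=\rho_l+\frac\kappa4.$$

The same estimate holds for $b_l$ and $\beta_l$. Consequently,

$$c_l^k(\mathsf A)\le\rho_l+\beta_l/2+3\kappa/8.\tag{16}$$

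*Step 3: intersection.* We show that, for any admissible $\mathsf A,\mathsf A'$ and every agent $i$,

$$\mathcal L_i(\mathsf A)\cap\mathcal L_i'(\mathsf A')\ne\emptyset.\tag{17}$$

Call a label *good* if each of its triples satisfies $c_l^k(\mathsf A)<\theta<1-c_l^k(\mathsf A')$. Let $\mathcal W_k$ be the set of nodes holding a good label at time $t_k$. Then $\mathcal W_0=\{0\}$, and these sets are nested.

Suppose $\mathcal U=\mathcal V\setminus\mathcal W_{k-1}$ is nonempty. The budget points of the two attacks at time $t_k$ have a midpoint $(\bar\beta,\bar\rho)$, which lies in $\mathcal B$ by convexity. By (3), some link $l=(j,i)\in\partial\mathcal U$ has $\bar\beta_l+2\bar\rho_l\le1-\kappa$. Adding (16) for the two attacks gives

$$c_l^k(\mathsf A)+c_l^k(\mathsf A')\le\bar\beta_l+2\bar\rho_l+3\kappa/4\le1-\kappa/4.$$

The interval $\big(c_l^k(\mathsf A),\,1-c_l^k(\mathsf A')\big)$ thus has length greater than $1/M$, so it contains some $\theta\in\Theta$. Node $j$ transmits a good label $\alpha$ in round $k$. Agent $i$ therefore acquires the good label $(\alpha,(l,k,\theta))$.

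Each round adds a node until none is left. Hence $\mathcal W_N=\mathcal V$, which proves (17).

*Step 4: decoding.* Taking $\mathsf A=\mathsf A^*$ in (6) and using (15) shows that the estimate is at least $\bar v-N\varepsilon$. By (17), every set $\mathcal L_i(\mathsf A)$ contains a label of $\mathcal L_i'(\mathsf A^*)$. Every minimum in (6) is therefore at most $\bar v+N\varepsilon$. This proves the error bound, and $\varepsilon=0$ gives $\hat v_i=v(0)$. ∎

## Appendix C. Proof of Theorem 5

We may assume $\delta\le1$. Multiply $G$ by a Lipschitz cutoff in $z$ that has compact support and equals one for $\|z\|\le R+1$. This leaves (13) unchanged until $\|z\|$ reaches $R$. It thus suffices to obtain $\|e_i(T)\|\ge c$ for the modified $G$.

*Step 1: an averaged trajectory.* Choose $w$ with $F_ie^{ST}w\ne0$ and $\|e^{St}w\|\le\varepsilon$ on $[0,T]$. Define

$$v_0(t)=e^{St}v^*,\qquad v_k(t)=e^{St}(v^*+w/k),\quad k\ge1.$$

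Any two of these signals differ by at most $\varepsilon$ on $[0,T]$. Put $\varrho=\min\{1/2,\varepsilon/(2T)\}$ and $\pi_k=\varrho\,2^{-k-1}$ for $k\ge0$, so that $\sum_k\pi_k=\varrho$. By Peano's theorem there is $\bar z$ on $[0,T]$ with $\bar z(0)=z(0)$ and

$$\dot{\bar z}=(1-\varrho)G_0+\sum_{k\ge0}\pi_kG_k,\qquad G_k(t)=G(t,\bar z(t),v_k(t)).\tag{18}$$

The functions $G_k$ are uniformly bounded and equicontinuous, and $G_k\to G_0$.

*Step 2: a second representation.* Since $\mathbb R^n$ has finite dimension, for each $t$ there is a least $L(t)\ge1$ such that the vectors $G_k(t)-G_0(t)$, $1\le k\le L(t)$, span all the differences $G_k(t)-G_0(t)$. Let $X(t)$ have these $L(t)$ columns. Using the Moore–Penrose inverse, put

$$(\chi_1^m,\dots,\chi_{L}^m)^T=X^+(G_m-G_0),\qquad\chi_0^m=-\sum_{k=1}^{L}\chi_k^m,$$

and set $\chi_k^m=0$ for $k>L$. These functions are measurable, and for each fixed $t$ they tend to zero as $m\to\infty$. Since $G_m-G_0=\sum_{k\ge0}\chi_k^mG_k$,

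$$\dot{\bar z}=(1-\varrho)G_m+\sum_{k\ge0}\big(\pi_k-(1-\varrho)\chi_k^m\big)G_k.\tag{19}$$

The coefficients in (19) sum to one. For each $t$ they are all nonnegative once $m$ is large. By bounded convergence, we can fix $m\ge1$ for which they are nonnegative outside a set of measure at most $\varepsilon/2$. Use (18) on that set and (19) elsewhere.

For each $k^*\in\{0,m\}$ we now have measurable weights $p_k(t)\ge0$ with

$$\sum_kp_k=1,\qquad\dot{\bar z}=\sum_kp_kG_k,\qquad\int_0^T(1-p_{k^*})\,dt\le\varrho T+\varepsilon/2\le\varepsilon.$$

*Step 3: realization by switching.* This is the usual chattering construction for relaxed controls. Let the true signal be $v=v_{k^*}$, and divide $[0,T]$ into $J$ equal cells. In each cell, for every $k\le J$ with $k\ne k^*$, set $y=v_k$ on a subinterval whose length is the integral of $p_k$ over the cell. Set $y=v$ elsewhere. This $y$ has the required size and duration. Define

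$$z(t)=z(0)+\int_0^tG(s,\bar z(s),y(s))\,ds.$$

Let $\bar G$ bound all $\|G_k\|$, and let $\Omega$ be their common modulus of continuity. Comparing cell by cell gives

$$\sup_{[0,T]}\|z-\bar z\|\le2T\,\Omega(T/J)+\frac{2\bar GT}{J}+2\bar G\int_0^T\sum_{k>J}p_k\,dt.$$

The right-hand side tends to zero as $J\to\infty$. Moreover, $z$ solves (13) with $d=\bar z-z$, and $\|d\|\le\delta$ for large $J$.

*Step 4: conclusion.* For both values of $k^*$, the state $z(T)$ tends to the same limit $\bar z(T)$. The two limits of $e_i(T)$ therefore differ by $F_ie^{ST}w/m$. For large $J$, one of the two runs has

$$\|e_i(T)\|\ge c:=\frac{\|F_ie^{ST}w\|}{3m},$$

and $c$ does not depend on $\delta$. In the Lipschitz case, Gronwall's inequality shows that the unperturbed solution driven by the same $y$ also tends to $\bar z$. The conclusion then holds with $d=0$. ∎
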